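# The Least Gain of an Equitable Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In McCaul's adaptive normal form, $N$ conditionally independent agents steer a macroscopic state by vote, and the loop cycles when the gain of the vote is too large. A flat majority has gain of order $N^{1/2}$, and no regular tree of majorities does better than $N^{0.369}$. We ask how low the gain of $L$ layers can be if committees may overlap and weight their members, while the rule remains equitable, meaning invariant under a transitive group of permutations of the agents. We work with the sector gain, which we show decides global stability of the scalar mean dynamics. Every equitable two-layer hierarchy has sector gain at least $c(N\ln N)^{1/3}$, and this order is attained along a sequence of populations whose successive ratios tend to one. Three layers come within an exponentially small amount of the best equitable rule of any depth. Along a similar sequence they reach the optimal order $\ln N$ with $O(N^2)$ committees. As the tolerated gain $\kappa$ grows, the largest population that can be globally stabilised is therefore of order $\kappa^2$ with one layer, of order $\kappa^3/\ln\kappa$ with two, and $e^{\Theta(\kappa)}$ with three or more.

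## I. Introduction: Overlap as a Design Variable

Institutions are rarely trees. A legislator sits on several committees, a director serves on several boards, and the chair of a meeting may carry more weight than its other members. Such arrangements can still treat everyone alike, provided the special roles are shared out symmetrically.

McCaul [1] recently gave hierarchy a dynamical purpose. When a majority of $N$ agents revises the parameters of its own environment, the loop gain grows as $\sqrt N$ and eventually drives a two-cycle. Voting in disjoint blocks lowers the gain by a constant factor per layer, although every regular majority tree retains a gain of order at least $N^{\log_3(3/2)}\approx N^{0.369}$. Attenuating stages restore stability at a depth of order $\log N$, at the price of a weak and late verdict. This trade-off raises a design question. *If only $L$ layers of voting can be afforded, and all agents must be treated alike, how large a population can be kept stable?*

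Earlier work supplies the setting but leaves the dependence on $L$ open. Layered weighted majorities are the representative systems of Murakami and Fishburn [2,3], for which exact representation requires unbounded depth. Equal treatment was formalised by Bartholdi *et al.* [4], and the accuracy and amplification of majority trees are studied in Refs. [5,6]. The theorem of Kahn, Kalai and Linial gives every equitable rule a gain of order at least $\ln N$ [7,8], but that bound takes no account of depth.

Here we answer the question at every depth, up to constant factors in the gain. Section II defines the model, and Sec. III identifies the quantity that decides global stability. Section IV contains the main result, a sharp cube-root law for two layers. Section V shows that a third layer achieves essentially all that any depth can, and Sec. VI collects the resulting classification. The longer proofs are in the appendices.

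## II. The Normal Form with Committees

At each census the agents hold independent signs $\sigma_1,\dots,\sigma_N$ with common mean $m=\tanh(\beta e)$, where $e$ is the current mismatch. A *rule* is an odd, nondecreasing function $f:\{-1,1\}^N\to\{-1,1\}$. Its mean verdict is $g_f(m)=\mathbb E_m f$. The scalar census map of Ref. [1], with $f$ in place of the flat majority, is

$$
\begin{aligned}
x_{k+1}&=rx_k+(1-r)s\theta_k,\\
e_k&=x_{k+1}-b\theta_k,\\
\theta_{k+1}&=\theta_k+\alpha\, g_f(\tanh\beta e_k).
\end{aligned}\tag{1}
$$

Here $x$ is the state, $\theta$ is the mandate, $0<r<1$, $b>s>0$ and $\alpha,\beta>0$. The critical gain found in Ref. [1] is

$$K_c=\frac2D,\qquad D=b-s\,\frac{1-r}{1+r}.$$

We call $\kappa=K_c/(\alpha\beta)$ the *tolerated gain*.

A *committee* receives signs $y_j$ and returns $\operatorname{sgn}\sum_j w_jy_j$. Its weights are nonnegative, it has no constant term, and its sum must be nonzero on every input that can occur. A *hierarchy of depth $L$* is an acyclic network of committees with one output, in which every path from an agent to the output passes through at most $L$ committees. An agent or committee may feed any number of committees above it. Every hierarchy computes a rule.

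Following Ref. [4], a rule is *equitable* if it is invariant under a transitive group of permutations of the agents. Some such requirement is needed, since a dictatorship has $g_f(m)=m$ at every population size. The regular trees of Ref. [1] are equitable.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $\asymp$ denotes equality up to such constants.

## III. Result I: The Sector Gain Decides Global Stability

For a flat majority the response is concave on $m\ge0$, so its slope at zero determines whether the loop cycles. A general rule can respond gently at zero and steeply elsewhere. We therefore use the *sector gain*

$$\Gamma(f)=\sup_{h>0}\frac{g_f(\tanh h)}{h}\ \ge\ g_f'(0).\tag{2}$$

For a concave response it equals $g_f'(0)$.

**Theorem 1.** *Let $f$ be any rule. If $\Gamma(f)<\kappa$, the origin of Eq. (1) is globally asymptotically stable. If $\Gamma(f)>\kappa$, the map has an orbit of period two.*

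The first statement is in the spirit of the discrete circle criterion, and Appendix B proves it with an explicit Lyapunov function. The second follows from the cycle balance of Ref. [1].

Write $\Gamma_L(N)$ for the least sector gain of an equitable hierarchy of depth $L$ on $N$ agents. Write $\Gamma_\infty(N)$ for the least over all equitable rules. An empty minimum is $+\infty$. The *critical population* at depth $L$ is

$$N_c^{(L)}(\kappa)=\max\{N:\Gamma_L(N)<\kappa\}.$$

One layer leaves no freedom. Averaging the weights of an equitable committee over its symmetry group preserves every verdict and makes the weights equal. The rule is thus simple majority, $N$ is odd, and $\Gamma_1(N)\sim\sqrt{2N/\pi}$ as in Ref. [1].

## IV. Result II: Two Layers Obey a Cube-Root Law

In a tree, a second layer changes only the constant in front of $\sqrt N$. With overlap and weights it changes the exponent.

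**Theorem 2.**

*(a) For large $N$, every equitable hierarchy of depth two has $g_f(m)>1/2$ once $m\ge C(N\ln N)^{-1/3}$. Consequently, for all $N\ge2$,*

$$\Gamma_2(N)\ge c\,(N\ln N)^{1/3}.$$

*(b) Let $M$ be a large odd integer, let $n$ be the least odd integer with $n\ge M^2/\ln M$, and put $N=Mn$. There is an equitable hierarchy of depth two, with at most $N^2$ committees, whose sector gain is at most $C(N\ln N)^{1/3}$.*

Part (a) allows any weights and any number of committees. Part (b) shows that two layers asymptotically outperform regular majority trees of every depth.

For the construction, divide the agents into $M$ districts of size $n$. Let $S_j$ be the sum of the signs in district $j$. For an agent $i$ and an even integer $0\le a<n$, form the *chaired committee*

$$
\operatorname{sgn}(a\sigma_i+S_j)=
\begin{cases}\operatorname{sgn}S_j,&|S_j|>a,\\ \sigma_i,&|S_j|<a.\end{cases}\tag{3}
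$$

The chair $i$ decides unless the district overrules it by a sufficient margin. We measure how exceptional an odd margin $y$ is by

$$Q(y)=\mathbb P_0(|S_1|\ge y),\qquad \chi(y)=\min\{1,[MQ(y)]^{-2}\}.$$

The function $\chi$ is nondecreasing, and $\chi(n)=1$.

Every agent chairs its own district once for each $a$. The top committee gives these verdicts the weights $\lambda_0=\chi(1)+\eta$ and $\lambda_a=\chi(a+1)-\chi(a-1)$ for $a\ge2$, where $0<\eta<M^{-2}$. Summing Eq. (3) over $i$ and $a$ shows that the output is the case $\zeta=1$ of

$$
\begin{aligned}
Y_\zeta&=\operatorname{sgn}\sum_{j=1}^M\phi_\zeta(S_j),\\
\phi_\zeta(S)&=[\chi(|S|)+\eta]\operatorname{sgn}S+\zeta\,[1-\chi(|S|)]\,\frac Sn .
\end{aligned}\tag{4}
$$

Since $M$ is odd, all but finitely many $\eta$ avoid ties, and we fix one that does. The rule is equitable because we may permute the districts and the agents within each.

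The two terms in Eq. (4) explain the exponent. The first is dominated by a few exceptionally lopsided districts, and contributes a gain of order $\sqrt{n\ln M}$. The second is the accumulated bias of the chairs who were not overruled, and contributes a gain of order $M$. Balancing these at $N=Mn$ gives $(N\ln N)^{1/3}$. Appendix C proves the estimate.

The harder assertion is that no other design improves on this balance. Equity lets us replace each first-layer committee by its average over the symmetry group. Appendix D shows that such an average can fluctuate substantially only if its mean rises steeply with $m$. Appendix E then shows that an undecided top vote would force this mean to diverge within a bias of order $(N\ln N)^{-1/3}$.

## V. Result III: A Third Layer Exhausts the Benefit of Depth

With one more layer, the bias of the chairs can be cancelled exactly. Write $\bar\sigma=N^{-1}\sum_i\sigma_i$.

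**Theorem 3.**

*(a) For every rule $f$, a hierarchy of depth three computes*

$$
\tilde f(\sigma)=\begin{cases}f(\sigma),&|\bar\sigma|<\sqrt2-1,\\ \operatorname{sgn}\bar\sigma,&|\bar\sigma|>\sqrt2-1.\end{cases}
$$

*The rule $\tilde f$ has every symmetry of $f$.*

*(b) For large $N$,*

$$c\ln N\le\Gamma_\infty(N)\le\Gamma_3(N)\le\Gamma_\infty(N)+4Ne^{-N/50}.$$

*(c) Let $M$ be a large odd integer, let $n$ be the least odd integer with $n\ge64\ln M$, and put $N=Mn$. There is an equitable hierarchy of depth three, with at most $2N^2+1$ committees, whose sector gain is at most $C\ln N$.*

We prove (a) here. Given a group of agents with total $S$, and an integer $a\ge0$ of parity opposite to the size of the group, call $u=\operatorname{sgn}(S)\mathbf 1\{|S|>a\}$ a *super-majority verdict*. Every rule can be written as

$$f=\operatorname{sgn}\sum_k\lambda_ku_k,\qquad\lambda_k\ge0,\tag{5}$$

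with super-majority verdicts $u_k$ and a sum that never vanishes. To see this, take the unanimity verdicts of all winning coalitions, with unit weights. If $f(\sigma)=1$, the positive agents form a winning coalition and no winning coalition is unanimously negative. The case $f(\sigma)=-1$ is symmetric.

In the first layer every agent $i$ chairs every group $k$. As in Eq. (3), the verdict is

$$\mathsf C_{ik}=u_k+(1-|u_k|)\sigma_i.$$

Fix $\Lambda>\sum_k\lambda_k$. The second layer has one committee for each ordered pair $(i,i')$, namely

$$\operatorname{sgn}\Big[\Lambda(\sigma_i+\sigma_{i'})+\sum_k\lambda_k(\mathsf C_{ik}+\mathsf C_{i'k})\Big].$$

If the chairs agree, it returns their common sign. If they disagree, their contributions cancel and it returns $f$. The average of these $N^2$ verdicts is therefore

$$\bar\sigma+\tfrac12(1-\bar\sigma^2)f(\sigma).$$

The third layer takes their simple majority. The second term prevails exactly when $|\bar\sigma|<\sqrt2-1$, and there are no ties because this number is irrational. This proves (a).

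For (c) we apply the construction to $Y_0$, which is Eq. (4) without the chairs' term. Its districts have logarithmic size, as in the tribes construction of Ben-Or and Linial [9]. Appendix F completes the proofs of (b) and (c).

## VI. Result IV: The Classification by Depth

**Theorem 4.** *As $\kappa\to\infty$,*

$$N_c^{(1)}\sim\frac\pi2\kappa^2,\qquad N_c^{(2)}\asymp\frac{\kappa^3}{\ln\kappa},\qquad \ln N_c^{(L)}\asymp\kappa\quad(3\le L\le\infty),$$

*with constants independent of $L$.*

The first law is that of Ref. [1]. The other upper bounds follow from Theorems 2(a) and 3(b). For the lower bounds, take an odd $M\asymp\kappa$ in Theorem 2(b), and an odd $M$ with $\ln M\asymp\kappa$ in Theorem 3(c), with small enough implied constants.

Both freedoms used in Sec. IV are needed.

**Proposition 5.** *Let $f$ be computed by an equitable hierarchy of depth $L$.*

*(a) If every agent and committee feeds at most one committee, then $\Gamma(f)\ge2^{-L/2}\sqrt N$, whatever the weights.*

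*(b) If $L=2$ and every first-layer committee is a simple majority of distinct agents, then $\Gamma(f)\ge c\sqrt N$, whatever the overlaps.*

The proof is in Appendix E. By part (a), a hierarchy without overlap needs $L>\log_2(N/\kappa^2)$ to achieve $\Gamma<\kappa$. A logarithmic depth requirement therefore persists in all equitable weighted trees. Table I summarises the classification.

**Table I.** Equitable hierarchies by depth. The least gains are attained along sequences of populations whose successive ratios tend to one.

| Architecture | Order of least sector gain | Critical population |
|---|---|---|
| One layer [1] | $\sqrt N$ | $\asymp\kappa^2$ |
| Fixed depth, no overlap | $\sqrt N$ | of order $\kappa^2$ |
| Two layers, first unweighted | $\sqrt N$ | $\asymp\kappa^2$ |
| Two layers | $(N\ln N)^{1/3}$ | $\asymp\kappa^3/\ln\kappa$ |
| Three or more layers | $\ln N$ | $e^{\Theta(\kappa)}$ |

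## VII. Conclusion

For equitable voting in the scalar normal form, the useful depth of a hierarchy is three. The second layer raises the critical population from quadratic to nearly cubic in the tolerated gain, and the third makes it exponential. Further layers can lower the gain only by an exponentially small amount. Instability still arrives eventually, since no equitable rule escapes the logarithmic floor.

The saving in depth is paid for in seats, as each agent in our constructions serves on polynomially many committees. The least gain at a prescribed number of seats remains open. Our results are also asymptotic, and we have not determined the constants or the two-layer optimum at every $N$, for instance at primes. Finally, Theorem 2(a) forces a cycle to exist at large $N$, but does not bound the slope $g_f'(0)$. We do not know whether two layers can keep the matched state locally stable far beyond $N_c^{(2)}$.

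## Appendix A: Influences and Standard Estimates

Expectations and norms refer to $\mathbb P_m$ unless indicated otherwise, and $[J]=\{1,\dots,J\}$. Put $\xi_i=(\sigma_i-m)/\sqrt{1-m^2}$. The products $\prod_{i\in U}\xi_i$, for $U\subseteq[N]$, form an orthonormal basis, and $\hat f(U)$ denotes a coefficient in this basis.

For a nondecreasing $\pm1$-valued function $f$, the *influence* $I_i$ is the probability that reversing $\sigma_i$ changes $f$. With $I=\sum_iI_i$, the standard identities and the Poincaré inequality [10, Ch. 8] give

$$\frac{d}{dm}\mathbb E_mf=I,\qquad \mathbb E[f\xi_i]=\sqrt{1-m^2}\,I_i,\qquad \operatorname{Var}f\le(1-m^2)I.\tag{A1}$$

For a rule, $g_f(0)=0$ and $1-g_f^2\le(1-m^2)g_f'$. Integration gives

$$g_f(m)\ge m\qquad(0\le m<1).\tag{A2}$$

We also use the following classical results.

* **Hoeffding.** If $Z=\sum a_i\xi_i$ and $v=\sum a_i^2/(1-m^2)$, then $\mathbb Ee^{\lambda Z}\le e^{\lambda^2v/2}$ and $\mathbb P(Z\ge t)\le e^{-t^2/(2v)}$ for $t\ge0$.
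* **Esseen** [11]. A random vector $W\in\mathbb R^k$, with $k\le2$, lies in a given cube of side $\delta$ with probability at most $C\delta^k\int_{[-1/\delta,1/\delta]^k}|\mathbb Ee^{\mathrm i\langle u,W\rangle}|\,du$.
* **Cramér–Feller** [12]. Let $Z$ have variance one and be a sum of independent centred variables bounded by $\epsilon$. For $t\ge0$, the ratio of $\mathbb P(Z>t)$ to the standard normal tail tends to one uniformly as $\epsilon(1+t)^3\to0$.
* **LYM inequality.** An antichain in $\{-1,1\}^J$ has probability at most the largest binomial point probability. For $|m|\le1/2$ this is at most $C/\sqrt J$.
* **Kahn–Kalai–Linial** [7]. At $m=0$, a $\pm1$-valued function of mean zero has an influence of at least $c(\ln N)/N$.
* **Khintchine–Szarek** [13]. $\mathbb E_0|\sum w_i\sigma_i|\ge\|w\|_2/\sqrt2$.

## Appendix B: Global Stability of the Census Map

We prove Theorem 1. Put $u_k=\alpha g_f(\tanh\beta e_k)$ and $y_k=s\theta_k-x_k$. Equation (1) becomes

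$$e_k=-(b-s)\theta_k-ry_k,\qquad y_{k+1}=ry_k+su_k,\qquad\theta_{k+1}=\theta_k+u_k.$$

For $V_k=(b-s)\theta_k^2+(r/s)y_k^2$, expansion gives

$$V_{k+1}-V_k=-u_k(2e_k-Du_k)-\frac{r(1-r^2)}s\Big(y_k+\frac{su_k}{1+r}\Big)^2.$$

If $\Gamma<\kappa$, then Eqs. (2) and (A2) give $0<u_k/e_k<2/D$ whenever $e_k\ne0$. The positive definite quadratic form $V$ therefore decreases strictly everywhere except at the origin. Since the map is continuous, the origin is globally asymptotically stable.

If $\Gamma>\kappa$, continuity and boundedness of $g_f$ give an $e>0$ with $\alpha g_f(\tanh\beta e)=2e/D$. Set $\Theta=e/D$. At the point $(x,\theta)=((D-b)\Theta,\Theta)$ the mismatch is $-e$, and Eq. (1) sends this point to its negative. The map is odd, so this is an orbit of period two. ∎

## Appendix C: The Gain of the District Rules

**Lemma 6.** *Take $\zeta=1$ with $n$ as in Theorem 2(b), or $\zeta=0$ with $n$ as in Theorem 3(c). For large $M$, $\Gamma(Y_\zeta)\le C\sqrt{n\ln M}$.*

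For $\zeta=1$ we have $\sqrt{n\ln M}\asymp M\asymp(N\ln N)^{1/3}$, and the construction uses $N(n+1)/2+1$ committees. The lemma thus proves Theorem 2(b).

*Proof.* Write $S=S_1$, $\phi=\phi_\zeta$ and $y_*=4\sqrt{n\ln M}$, so that $y_*\le n/2$. Since $g\le1$, it suffices to show that the derivative of $g(\tanh h)$ is at most $Cy_*$ for $0\le h\le1/y_*$. Fix such an $h$ and let $m=\tanh h$. Then $nh^2\le1$ and $nm\le y_*/2$.

*Step 1: one district.* The density of $S$ relative to its unbiased law is $e^{hS}/\cosh^nh$. It lies in $[e^{-2},e]$ when $|S|\le y_*$. Hoeffding's inequality gives

$$\mathbb P_m(|S|>y_*)\le2M^{-2}.\tag{C1}$$

Since $\mathbb P_0[Q(|S|)\le t]\le t$, we have

$$\mathbb E_0\chi(|S|)\le\int_0^1\min\{1,(Mt)^{-2}\}\,dt\le2/M.$$

Splitting at $y_*$, and using Cauchy–Schwarz beyond it, gives

$$\mathbb E_m\big[|S-nm|\,\chi(|S|)\big]\le Cy_*/M.\tag{C2}$$

*Step 2: the characteristic function.* Put $\delta=1/M$ if $\zeta=0$ and $\delta=n^{-1/2}$ if $\zeta=1$. In both cases $1/\delta\le M$. We claim that

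$$|\mathbb E_me^{\mathrm iu\phi(S)}|\le1-c\sqrt u/M\qquad(1\le u\le1/\delta).\tag{C3}$$

Suppose $E\subseteq\{|S|\le y_*\}$ is an event determined by $|S|$ on which $\gamma\le u|\phi(S)|\le2$, where $0<\gamma\le1$. On $E$ the law of $S$ dominates $e^{-2}$ times its unbiased law. That component is symmetric, so it contributes only a cosine. Hence

$$|\mathbb E_me^{\mathrm iu\phi(S)}|\le1-c\gamma^2\,\mathbb P_0(E).$$

If $\zeta uy_*\le n/2$, take $t=\sqrt u/M$ and $E=\{t<Q(|S|)\le10t\}$. Equation (C1) at $m=0$ places $E$ inside $\{|S|\le y_*\}$. On $E$ we have $1/100\le u\chi\le1$, so we may use $\gamma=1/100$. For odd $1\le y\le n/2$,

$$\frac{\mathbb P_0(S=y+2)}{\mathbb P_0(S=y)}=\frac{n-y}{n+y+2}\ge\frac14,$$

and therefore $Q(y+2)\ge Q(y)/5$. Apply this at the last $y$ with $Q(y)>10t$. It gives $\mathbb P_0[Q(|S|)\le10t]\ge2t$, so $\mathbb P_0(E)\ge t$, as required.

Otherwise $\zeta=1$ and $n/(2y_*)<u\le\sqrt n$. Take $E=\{\sqrt n/2\le|S|\le\sqrt n\}$. By the central limit theorem, $\mathbb P_0(E)\ge c$ and $\chi=O(M^{-2})$ on $E$. We may use $\gamma=1/(32\sqrt{\ln M})$. Since $1/\ln M\ge\sqrt u/M$, this proves Eq. (C3).

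*Step 3: the top vote.* Let $W=\sum_{j\ge2}\phi(S_j)$. By Eq. (C3), its characteristic function has modulus at most $e^{-c\sqrt{|u|}}$ for $1\le|u|\le1/\delta$. By Esseen's inequality, $W$ lies in any interval of length $\delta$ with probability at most $C\delta$. Thus $G(v)=\mathbb E\operatorname{sgn}(W+v)$ satisfies

$$|G(v)-G(0)|\le C(|v|+\delta).$$

Differentiating the product measure and using Eq. (C2),

$$
\begin{aligned}
\frac{d}{dh}g(\tanh h)&=M\,\mathbb E\big[(S-nm)\{G(\phi(S))-G(0)\}\big]\\
&\le CM\,\mathbb E\big[|S-nm|\,(\chi(|S|)+\zeta|S|/n+\delta)\big]\\
&\le C\,(y_*+\zeta M+M\delta\sqrt n).
\end{aligned}
$$

In both cases this is at most $Cy_*$. ∎

## Appendix D: Averaging a Committee over a Transitive Group

Fix a transitive group on $[N]$, let $\pi$ be a uniformly random element, and put $\mathcal Sv=\mathbb E_\pi[v\circ\pi]$. This operator is an orthogonal projection in $L^2$ and a contraction in $L^1$. The following estimate is the core of the lower bound.

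**Proposition 7.** *Let $N$ be large and $0\le m\le N^{-1/4}$. Every committee $f$ of the agents, with total influence $I$ at bias $m$, satisfies*

$$\|\mathcal Sf-\mathbb Ef\|_1\le C\,(1+I)^{3/4}(N\ln N)^{-1/3}.$$

### Two lemmas

The first lemma is a form of the familiar reduction in variance obtained by averaging functions of few variables.

**Lemma 8.** *Suppose $\hat v$ is supported on a family $\mathcal A$ of nonempty sets, and $\mathbb P_\pi(\pi U\in\mathcal A)\le\delta$ for every $U$. Then $\|\mathcal Sv\|_2^2\le\delta\|v\|_2^2$. If $v$ has mean zero and depends on $J$ signs, one may take $\delta=J/N$.*

*Proof.* The coefficient of $\mathcal Sv$ at $U$ is $\mathbb E_\pi\hat v(\pi U)$. By Cauchy–Schwarz its square is at most $\delta\,\mathbb E_\pi\hat v(\pi U)^2$. Sum over $U$. For the last assertion, $\pi$ sends any fixed element of $U$ to a uniformly random agent. ∎

Order the weights of $f$ as $w_1\ge\dots\ge w_N\ge0$. Put $f_J=\mathbb E[f\mid\sigma_1,\dots,\sigma_J]$, with $f_J=f$ for $J\ge N$. Since $f=\pm1$,

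$$p_J:=\mathbb E(1-f_J^2)=\|f-f_J\|_2^2=\|f-f_J\|_1.$$

Diakonikolas and Servedio [14] showed that threshold functions of low influence are close to functions of few variables. We need the following version of that principle.

**Lemma 9.** *For $|m|\le1/2$ and $J\ge1$, $p_J\le7I/\sqrt J$.*

*Proof.* We may assume that some weight beyond $J$ is nonzero. Scale the weights so that $Z=\sum_{i>J}w_i\xi_i$ has variance one. Since $\mathbb E\xi_i^4=(1+3m^2)/(1-m^2)\le3$, we have $\mathbb EZ^4\le3$. Hölder's inequality then gives $\mathbb E|Z|\ge1/\sqrt3$.

For $t\ge0$,

$$\mathbb E[Z;Z>t]\ge\mathbb P(Z>t)\,\mathbb E[Z\mid Z>0]\ge\frac{\mathbb P(Z>t)}{2\sqrt3}.$$

Together with its counterpart for $t<0$, this gives

$$\operatorname{Var}\operatorname{sgn}(Z-t)\le7\,\mathbb E[Z\operatorname{sgn}(Z-t)]$$

whenever $t$ is not a value of $Z$. Condition on the first $J$ signs and average. By Eq. (A1),

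$$p_J\le7\,\mathbb E[fZ]\le7\Big(\sum_{i>J}I_i^2\Big)^{1/2}.$$

If $w_i\ge w_j$, exchanging the two signs shows that $\mathbb E[f(\sigma_i-\sigma_j)]\ge0$, so $I_i\ge I_j$. Hence $I_i\le I/J$ for $i\ge J$, and

$$\sum_{i\ge J}I_i^2\le I^2/J.\tag{D1}$$

This proves the lemma. ∎

### The cube root

Write $\bar I=1+I$ and $\ell=\ln N$. Let $v$ be any part of the expansion of $f$ that involves only nonempty subsets of $[J]$. Split it according to whether $\lfloor j/2\rfloor<\max U\le j$, for $j=J,\lfloor J/2\rfloor,\dots,1$. The piece indexed by $j$ has squared norm at most $p_{\lfloor j/2\rfloor}\le C\bar I/\sqrt j$. Lemma 8 and a geometric sum give

$$\|\mathcal Sv\|_2\le C\big(\bar I\sqrt J/N\big)^{1/2}.\tag{D2}$$

Take $J=\lceil(\bar IN)^{2/3}\rceil$ and $v=f_J-\mathbb Ef$, and bound $f-f_J$ in $L^1$ by Lemma 9. This yields

$$\|\mathcal Sf-\mathbb Ef\|_1\le C\bar I^{2/3}N^{-1/3}.$$

Proposition 7 follows when $\bar I\ge\ell^4$. It remains to gain the logarithm when $\bar I<\ell^4$, which we now assume. All $o(1)$ terms below are uniform in $f$, $m$ and the group.

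### Removing the largest and smallest weights

Set

$$J_2=\lceil N^{2/3}\ell^{10}\rceil,\quad J_1=\lfloor N^{2/3}\ell^{-12}\rfloor,\quad d=\lceil\ell^{46}\rceil,\quad J_0=\lfloor J_1/d\rfloor.$$

Lemma 9 gives

$$p_{J_2}\le CN^{-1/3}\ell^{-1},\qquad p_{J_1}\le CN^{-1/3}\ell^{10},\qquad p_{J_0}\le CN^{-1/3}\ell^{33}.$$

Call a contribution to $\|\mathcal Sf-\mathbb Ef\|_1$ *negligible* if it is $O(N^{-1/3}/\ell)$. The contribution of $f-f_{J_2}$ is negligible. We next show the same for the sets $U\subseteq[J_2]$ that meet $[J_0]$, which fall into three classes.

**(i) $U\subseteq[J_1]$.** Apply Eq. (D2) with $J=J_1$.

**(ii) $1\le|U\setminus[J_1]|\le d$.** Lemma 8 applies with $\delta=2J_1/N$. Indeed, the random image of a set of size at most $2d$ meets $[J_0]$ with probability at most $2dJ_0/N\le\delta$. The image of a larger set can belong to the class only if at least half of it lies in $[J_1]$. By Markov's inequality this has probability at most $\delta$. The contribution is at most $(\delta p_{J_1})^{1/2}$, which is negligible.

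**(iii) $|U\setminus[J_1]|>d$.** We use the random partition argument of Peres [16]. Assign each agent beyond $J_1$ independently and uniformly to one of $d$ groups, and draw two independent copies of that agent's sign. Let a uniform $z\in\{-1,1\}^d$ select which copy each group uses.

With everything else fixed, $f$ becomes a threshold function $\Phi(z)$, which is increasing or decreasing in each $z_j$. Its total influence is therefore $\mathbb E_z[(\Phi-f_{J_1})\sum_j\pm z_j]$ for suitable signs. By Hoeffding's inequality this is at most

$$\ell\sqrt d\;\mathbb E_z|\Phi-f_{J_1}|+4de^{-\ell^2/2}.$$

Now average over everything else. Reversing one $z_j$ resamples each sign beyond $J_1$ independently with probability $1/d$. Hence

$$\frac d2\sum_U\hat f(U)^2\Big[1-(1-1/d)^{|U\setminus[J_1]|}\Big]\le\ell\sqrt d\,p_{J_1}+4de^{-\ell^2/2}.$$

The squared coefficients in class (iii) thus sum to at most $CN^{-1/3}\ell^{-12}$. Lemma 8 with $\delta=J_2/N$ makes their contribution negligible.

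### Reduction to a moderate deviation

The remaining nonempty sets are those contained in $B=[J_2]\setminus[J_0]$. Their sum is $\mathbb E[f\mid\sigma_B]-\mathbb Ef$. This vanishes if all weights in $B$ are zero, so we may scale to $\sum_{i\in B}w_i^2=1$.

Put $Z=\sum_{i\in B}w_i\xi_i$. Then $f=\operatorname{sgn}(Z-\vartheta)$, where $\vartheta$ is an affine function of the signs outside $B$. Let $\nu$ be the law of $\vartheta$. For $t$ in its support, $Z$ never equals $t$. Define:

* $A_t$, the less likely of the events $\{Z>t\}$ and $\{Z<t\}$, and its probability $q_t$;
* $I^{(t)}$, the total influence of $\operatorname{sgn}(Z-t)$;
* $\Delta_t=\|\mathcal S(\mathbf 1_{A_t}-q_t)\|_1$.

The remaining contribution is at most $2\int\Delta_t\,d\nu$, and

$$\int I^{(t)}d\nu\le I,\qquad\int q_t\,d\nu\le p_{J_0},\qquad\Delta_t\le\min\big\{2q_t,\sqrt{q_tJ_2/N}\big\}.\tag{D3}$$

The first integral equals $\sum_{i\in B}I_i$. The second bound holds because $q_t\le\operatorname{Var}\operatorname{sgn}(Z-t)$, and conditioning on more signs lowers the mean conditional variance. The third uses Lemma 8.

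Values of $t$ with $q_t\le N^{-1/2}$ are negligible by Eq. (D3). Those with $q_t\ge N^{-1/4}$ contribute at most

$$2N^{1/8}\sqrt{J_2/N}\,p_{J_0}\le N^{-1/3-1/24+o(1)},$$

which is also negligible. Let $\mathcal T$ be the set of the other values. Hoeffding's inequality gives $\mathcal T\subseteq[-\ell,\ell]$.

If $\nu(\mathcal T)\le\ell^{-45}$, Cauchy–Schwarz bounds $\int_{\mathcal T}\Delta_t\,d\nu$ by $(\ell^{-45}p_{J_0}J_2/N)^{1/2}$. This is negligible, and the proof is complete in that case.

Otherwise we use the antichain argument of Erdős for the Littlewood–Offord problem. Put $\epsilon=w_{J_0}>0$ and fix all but the first $J_0$ signs. The choices of those signs that place $\vartheta$ in a given interval of length $\epsilon$ form an antichain. Therefore

$$\ell^{-45}\le\nu([-\ell,\ell])\le C(1+\ell/\epsilon)/\sqrt{J_0},$$

and so

$$\max_{i\in B}w_i\le\epsilon\le N^{-1/3+o(1)}.\tag{D4}$$

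Fix $t\in\mathcal T$ and write $A=A_t$ and $q=q_t$. We take $t\ge0$, since the other case is identical with $-\xi_i$ in place of $\xi_i$. By Eq. (D4) the Cramér–Feller theorem applies. Since $q<N^{-1/4}$, it gives

$$A=\{Z>t\},\qquad\ln(1/q)=(1+o(1))\,t^2/2,\qquad t^2\ge\ell/3.\tag{D5}$$

### Rare events have an extra logarithm in their influence

Let $n$ be the least integer such that the $n$ largest weights in $B$ have squares summing to at least $63/64$. We claim that

$$q\sqrt{n\ell}\le CI^{(t)}.\tag{D6}$$

The logarithm here is the one in the level-one estimates for biased halfspaces of Matulef, O'Donnell, Rubinfeld and Servedio, and of Keller and Klein; see Ref. [15].

Let $Z_1$ be the sum of the first $n-1$ terms of $Z$. Jensen's inequality gives $e^{\lambda\mathbb E[Z_1\mid A]}\le\mathbb Ee^{\lambda Z_1}/q$. Apply Hoeffding's bound, optimise over $\lambda$, and use Eq. (D5). The result is

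$$\mathbb E[Z_1\mid A]\le\big(\sqrt{63/64}+o(1)\big)t.$$

Since $\mathbb E[Z\mid A]>t$, it follows that $\mathbb E[(Z-Z_1)\mathbf 1_A]\ge cqt$. On the other hand, Eqs. (A1) and (D1), applied to $\operatorname{sgn}(Z-t)$, bound this expectation by $I^{(t)}/\sqrt n$. This proves Eq. (D6).

### Covariance with a permuted copy

Since $\mathcal S$ is an orthogonal projection,

$$\Delta_t^2\le\mathbb E_\pi\operatorname{Cov}(\mathbf 1_A,\mathbf 1_{A'}),$$

where $A'$ is the image of $A$ under $\pi$. Let $v\in\mathbb R^N$ be the weight vector of $Z$, and let $v_0$ retain only its $n$ largest entries. Primes denote images under $\pi$.

We have $\|v-v_0\|_2\le1/8$, so $\langle v,v'\rangle\le\langle v_0,v_0'\rangle+1/4$. Transitivity gives $\mathbb E_\pi\langle v_0,v_0'\rangle=\|v_0\|_1^2/N\le n/N$. Hence

$$\mathbb P_\pi\big(\langle v,v'\rangle>1/2\big)\le4n/N.$$

For these permutations we bound the covariance by $q$.

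Now suppose $\langle v,v'\rangle\le1/2$. Let $\partial_i$ denote half the difference between the values at $\sigma_i=1$ and $\sigma_i=-1$. Let $\sigma^{(i)}$ agree with $\sigma$ before position $i$ and be independently resampled from position $i$ onwards. Orthogonality of martingale differences gives

$$\operatorname{Cov}(\mathbf 1_A,\mathbf 1_{A'})=(1-m^2)\sum_i\mathbb E\big[\partial_i\mathbf 1_A(\sigma)\,\partial_i\mathbf 1_{A'}(\sigma^{(i)})\big].\tag{D7}$$

Only $i\in B\cap B'$ contribute. Each term is at most the probability of

$$E=\{|Z-t|\le3\epsilon,\ |Z'-t|\le3\epsilon\},$$

where $Z'$ is the permuted form evaluated at $\sigma^{(i)}$.

Over an enlarged family of independent signs, write $(Z,Z')=\sum_j(a_j,a_j')\xi_j$. Both coefficient vectors have unit length and entries in $[0,\epsilon]$. Their inner product is $\sum_{j<i}v_jv_j'\in[0,1/2]$.

Let $\tilde{\mathbb P}$ have density proportional to $e^{\lambda(Z+Z')}$, with $\lambda=2t/3$. Hoeffding's bound and Eq. (D5) give

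$$
\begin{aligned}
\mathbb P(E)&\le\exp\Big[\frac{3\lambda^2}{2(1-m^2)}-\lambda(2t-6\epsilon)\Big]\,\tilde{\mathbb P}(E)\\
&=q^{4/3+o(1)}\,\tilde{\mathbb P}(E).
\end{aligned}
$$

Under $\tilde{\mathbb P}$ the signs remain independent, and their means are $o(1)$. For $|u|,|u'|\le1/(6\epsilon)$, the characteristic function of $(Z,Z')$ therefore has modulus at most

$$\exp\Big[-c\sum_j(ua_j+u'a_j')^2\Big]\le e^{-c(u^2+u'^2)/2}.$$

Esseen's inequality gives $\tilde{\mathbb P}(E)\le C\epsilon^2$. Each term of Eq. (D7) is thus at most $C\epsilon^2q^{5/4}$.

Finally, $\mathbb E_\pi|B\cap B'|\le J_2^2/N$. Combining the two kinds of permutation, and using Eq. (D4) and $q<N^{-1/4}$, we obtain

$$\Delta_t^2\le\frac{4qn}N+\frac{C\epsilon^2q^{5/4}J_2^2}N\le\frac{4qn}N+qN^{-1/3-1/16+o(1)}.$$

We also have $\Delta_t\le2q$, and $\min\{q,\sqrt{qn/N}\}\le(q^2n/N)^{1/3}$. Equation (D6) now gives

$$\Delta_t\le C\,\frac{(I^{(t)})^{2/3}}{(N\ell)^{1/3}}+\sqrt{q_t}\,N^{-1/6-1/32+o(1)}.$$

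Integrate over $\mathcal T$, using Jensen's inequality and Eq. (D3). The first term contributes at most $CI^{2/3}(N\ell)^{-1/3}$. The second contributes at most $N^{-1/3-1/32+o(1)}$, which is negligible. This proves Proposition 7. ∎

## Appendix E: Lower Bounds on the Gain

### Proof of Theorem 2(a)

Write the rule as $f=\operatorname{sgn}\sum_j\lambda_jf^{(j)}$, with $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. The $f^{(j)}$ are first-layer committees, where a single agent counts as a committee of one. Average over the symmetry group of $f$, and put

$$F=\sum_j\lambda_j\mathcal Sf^{(j)},\qquad\mu(m)=\mathbb E_mF.$$

Every permuted copy of the top sum has the sign of $f$, so $f=\operatorname{sgn}F$. By Eqs. (A1) and (A2), $\mu(m)\ge m$, and $\mu'$ is the weighted mean of the total influences of the $f^{(j)}$. Proposition 7 and concavity give

$$\mathbb E_m|F-\mu|\le\omega(1+\mu')^{3/4},\qquad\omega=C(N\ln N)^{-1/3}.$$

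This holds for $0\le m\le32\omega$ once $N$ is large.

Suppose that $g_f(32\omega)\le1/2$. Then $\mathbb P_m(F<0)\ge1/4$ throughout this range, and so

$$\mu/4\le\omega(1+\mu')^{3/4}.$$

On $[8\omega,32\omega]$ the function $z=\mu/(4\omega)$ is at least $2$. It therefore satisfies

$$4\omega z'\ge z^{4/3}-1\ge\tfrac12z^{4/3},\qquad\text{so}\qquad(z^{-1/3})'\le-\frac1{24\omega}.$$

The positive quantity $z^{-1/3}$ starts below one and falls by at least one, which is impossible. Hence $g_f(32\omega)>1/2$ and $\Gamma(f)\ge c/\omega$. Bounded $N$ is covered by $\Gamma\ge1$, which follows from Eq. (A2). ∎

### Proof of Proposition 5

(a) At $m=0$ the inputs of each committee are independent fair signs. An agent's influence is then the product of the influences along its path to the output. As observed by Gotsman and Linial [17], a committee with $\|w\|_2=1$ satisfies

$$\Big(\sum_jI_j^2\Big)^{1/2}\ge\sum_jw_jI_j=\mathbb E_0\Big|\sum_jw_jy_j\Big|\ge2^{-1/2}.$$

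Induction on depth gives $\sum_iI_i^2\ge2^{-L}$ for the whole rule. Equity makes the $N$ influences equal, so $\Gamma\ge\sum_iI_i\ge2^{-L/2}\sqrt N$.

(b) For $0<m\le1/2$, the mean $g_n$ of a simple majority of $n$ signs satisfies

$$nm^2(1-g_n^2)\le Cg_n^2.$$

When $nm^2\le4$, this follows from $g_n'=a_n(1-m^2)^{(n-1)/2}$ with $a_n\asymp\sqrt n$ [1]. When $nm^2>4$, it follows from Hoeffding's bound $1-g_n\le2e^{-nm^2/2}$.

By Lemma 8, the group average of this majority has standard deviation at most $Cg_n/(m\sqrt N)$. With $F$ and $\mu$ as above, it follows that $\mathbb E|F-\mu|\le C\mu/(m\sqrt N)$. For large $N$, take $m$ to be a large constant multiple of $N^{-1/2}$. Then $\mathbb P_m(F<0)\le1/4$, so $g_f(m)\ge1/2$ and $\Gamma\ge c\sqrt N$. ∎

## Appendix F: The Gain of the Three-Layer Construction

We complete the proof of Theorem 3. The difference $\tilde f-f$ is odd, and it vanishes outside the symmetric event $E=\{|\bar\sigma|>\sqrt2-1\}$. Put $m=\tanh h$. Since $|\sinh x|\le|x|\cosh x$,

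$$
g_{\tilde f}(m)-g_f(m)=\frac{\mathbb E_0[(\tilde f-f)\sinh(hN\bar\sigma)]}{\cosh^Nh}\le2hN\,\mathbb P_m(E).
$$

For $h\le1/5$, Hoeffding's inequality gives $\mathbb P_m(E)\le2e^{-N/50}$. For $h>1/5$ we have $g_{\tilde f}(m)/h\le5$. Thus

$$\Gamma(\tilde f)\le\max\{5,\ \Gamma(f)+4Ne^{-N/50}\}.\tag{F1}$$

An equitable rule has equal influences, and mean zero at $m=0$. The Kahn–Kalai–Linial theorem therefore gives $\Gamma(f)\ge g_f'(0)\ge c\ln N$. This exceeds $5$ for large $N$, so applying Eq. (F1) to an optimal rule proves (b).

For (c), take $f=Y_0$. With the weights $\lambda_a$ of Sec. IV,

$$\phi_0(S)=\sum_a\lambda_a\operatorname{sgn}(S)\,\mathbf 1\{|S|>a\}.$$

This expresses $Y_0$ in the form of Eq. (5), using $M(n+1)/2\le N$ super-majority verdicts. The construction of Sec. V then has at most $N^2$ committees in the first layer, $N^2$ in the second and one in the third. Lemma 6 and Eq. (F1) bound its sector gain by $C\sqrt{n\ln M}\le C\ln N$. ∎
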